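# Exact Unlearning for Reinforcement Learning with an Unlimited Number of Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner chooses its own data, so removing one user changes how it would have treated the others. Existing exact unlearners handle this by replaying past users. We show that a learner can explore so that its own log determines its counterfactual runs. With probability $1-\delta$, throughout any sequence of deletions chosen independently of the data, our unlearner recovers exactly the policies that would have been deployed without the deleted users. It never replays anyone.

As long as a constant fraction of the users remains, the regret in linear MDPs is $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$, and a deletion takes time polylogarithmic in the number of episodes $K$. For every finite model class $\mathcal M$ with minimax regret $R^\star$, the regret is $R^\star+\sqrt K$ up to a factor $\mathrm{polylog}(|\mathcal M|K/\delta)$. Three natural strengthenings of the guarantee each force regret $\Omega(K^{2/3})$, even with two arms.

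## 1 Introduction

A service that learns from its users should expect a steady share of them to withdraw their data. The number of deletion requests then grows in proportion to the number of users. Exact unlearning asks that, after each request, the system behave as if it had been trained without the withdrawn data. The number of requests it can absorb while remaining accurate is its deletion capacity (Sekhari et al., 2021).

In reinforcement learning (RL), the remaining data were collected by policies that the deleted users helped to choose. Without those users, the learner would have tried other actions, whose outcomes are missing from its log. Nguyen-Tang & Arora (2026) for tabular MDPs, and Anonymous (2026) for linear MDPs, assume an oracle that replays past users under new policies. Their unlearners invoke it with probability about $\rho$ per request. An operator can rarely repeat past interactions. Even with the oracle, both regret bounds become linear in $K$ once $\rho$ is small enough to make a request cost $\mathrm{polylog}(K)$.

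We ask whether a learner can lose a constant fraction of its users, forget them exactly using only its log, and keep its regret rate. We prove that it can.

- **Unlimited deletions.** A general reduction gives learners whose counterfactual policies are recovered exactly, with probability $1-\delta$, under any number of data-independent deletions. The price is polylogarithmic in $1/\delta$ (Theorem 1).
- **Linear MDPs.** The regret is $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$, and each deletion takes $\widetilde O(d^4H^2)$ operations (Theorem 2).
- **Every finite model class.** Any minimax rate of order at least $\sqrt K$ is preserved up to polylogarithmic factors. No structural assumption is needed (Theorem 3).
- **Limits.** At regret $\widetilde O(\sqrt K)$, the capacity for data-*dependent* deletions is only $\widetilde\Theta(\sqrt K)$. Unlimited data-dependent deletions force regret $\Omega(K^{2/3})$. So does requiring $\delta=0$, or requiring the entire memory to match after every request (Theorem 4).

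**Overview of Techniques.** We write the learner as a short sequence of statistical queries and round each answer to a randomly shifted grid. One could try to make the real and counterfactual runs agree, as in replicable learning, but that costs a polynomial in $1/\delta$. We only require the real run to *collect* everything that the counterfactual run *reads*.

This is enforced by a rising threshold. A query is executed only if all earlier statistics were far from the grid, and the required distance grows with each query. If the counterfactual run passes the test for query $j+1$, then the real run passed the weaker test for query $j$, so the data are in the log. If it fails that test, it never needs those data. Among $O(\log(1/\delta))$ independent copies, one passes every test with high probability. Each query keeps collecting data at a decaying rate, which replenishes whatever is deleted.

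It remains to learn with few, inexact queries. For linear MDPs we use signed first moments of the features. For general classes we turn an arbitrary minimax algorithm into a halving procedure by a fixed-point argument.

## 2 Related Work

**Machine unlearning.** Cao & Yang (2015) express learners through statistical queries, and Ginart et al. (2019) stabilize $k$-means by random quantization. Bourtoule et al. (2021) shard the data, and Tavory et al. (2026) keep redundant model instances. Gupta et al. (2021) distinguish adaptive from nonadaptive requests. In these settings the training data do not depend on the learner, so retraining is always possible.

**Unlearning and stability in sequential decision making.** The closest works are Nguyen-Tang & Arora (2026) and Anonymous (2026), whose user model we adopt. The latter asks for richer function classes and for alternatives to total variation (TV) stability. Hu et al. (2025) constrain the future outputs of an online convex learner, in an approximate sense. Rege (2026) shows that logs do not generally identify the effect of an observation on an adaptive learner. Pathak & Krishna (2026) meet this obstacle in robot learning. We avoid it by designing the learner.

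Our rounding comes from replicable learning (Impagliazzo et al., 2022), which Eaton et al. (2026) extend to linear MDPs. Testing the distance to an unstable point goes back to Dwork & Lei (2009); see also Grossman & Liu (2019). The added ingredient is the threshold that rises along the run.

**Function approximation.** Our linear planner is optimistic value iteration (Jin et al., 2020). Its signed moments are related to the normalized features of Chen et al. (2025). For general classes we borrow reference models and stopped simulations from the theory of the decision-estimation coefficient (Foster et al., 2021, 2023; Glasgow & Rakhlin, 2023). We also use halving (Hegedüs, 1995) and the threshold tests of Pensia et al. (2024). All the versions we need are proved below.

## 3 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_B^2=x^\top Bx$. The symbol $\widetilde O$ hides polylogarithmic factors in $d,H,K,1/\delta$. The learner is given $K\ge2$, an integer $b\ge1$, and $\delta,\kappa\in(0,1]$.

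### 3.1 Episodic interaction

Each of $K$ episodes serves one user. A user $z$ fixes a response to every deterministic policy; in an MDP it is a response tree. The learner sees only the *record*, which consists of the policy played and the response. Users, including their initial states, are drawn independently from an unknown environment.

Returns lie in $[0,H]$. For a possibly randomized policy $p$, let $\mathrm{gap}(p)$ be the optimal expected return minus that of $p$. The regret is the sum of the gaps of the $K$ policies actually deployed.

### 3.2 Environment classes

**Assumption 1 (Linear MDP).** The action set $\mathcal A$ is finite. The rewards $r_h\in[0,1]$ and features $\phi(s,a)\in\mathbb R^d$ are known, with $\|\phi\|_2\le1$. The transitions are $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, where $\|\int f\,d\mu_h\|_2\le\sqrt d$ for every measurable $f$ with values in $[0,1]$.

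**Assumption 2 (Finite model class).** The set $\Pi$ of deterministic policies is finite. The environment $M^\star$ belongs to a known finite class $\mathcal M$. Each model $M$ assigns a response distribution $M(\pi)$ to each $\pi\in\Pi$. The return is a known function of the response, scaled so that $H=1$.

### 3.3 Exact unlearning

A *world* $Z=(z_1,\dots,z_K)$ is a user sequence in which some entries may be blank, written $\bot$. A blank user produces no record. The learner is deterministic given a random seed, and $\pi^k(Z)$ denotes its $k$th policy in a fresh run on $Z$.

Requests arrive between episodes. A request $(k,z')$ changes a past, nonblank user $z_k$ to $z'$. It is a *deletion* if $z'=\bot$ and a *replacement* otherwise. An unlearner is *log-only* if it uses only the learner's output and memory, the request, and interaction with $z'$.

**Definition 1 (Exact run).** A run is exact if the following holds after every episode and every request. If $t$ episodes have been played and the current world is $Z$, the policies computed from memory are $\pi^k(Z)$ for all $k\le\min\{t+1,K\}$.

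This is equality of values, and it covers past and future policies. The definition of Anonymous (2026) is distributional and also covers the memory. Theorems 1(3) and 4(3) address the memory.

**Definition 2 ($b$-oblivious requests).** A request sequence is $b$-oblivious if all but $b$ of its requests are *scheduled deletions*. These remove users in an order fixed independently of the users and the seed. Initial blanks count as scheduled deletions. The other $b$ requests, and the timing of all requests, may depend on everything, including the seed.

Call episode $k$ *lean* if fewer than $\kappa k$ of the earlier users are nonblank when it begins. Let $K_{\rm lean}$ be the number of lean episodes. We make no assumption about which users remain.

## 4 Rising-Threshold Learner

### 4.1 Query programs

A *query* $(p,n,g,\alpha)$ consists of a policy $p$, an integer size $n\ge b$, a symmetric vector-valued function $g$ of $n$ records, and an accuracy $\alpha>0$. A *program* deterministically chooses each query from the earlier answers. It stops upon issuing a query of size greater than $K$. Given integers $T,N\ge1$, put

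$$L=\lceil\log_2(4/\delta)\rceil,\quad W=40NT,\quad \delta_0=\frac{\delta}{8LTK^2},\quad C=\frac{16LT^2\log(1/\delta_0)}{\kappa}.$$

**Definition 3.** Let $\Gamma$ be a positive nonincreasing function on $(0,\infty)$ with $n\Gamma(n)$ nondecreasing. A program is *$(T,N,\Gamma)$-accurate* if the following hold, with errors measured in the sup norm.

- **(P1)** Changing one record changes $g$ by at most $\alpha/b$.
- **(P2)** Each query has a target $g^\star$, determined by the query and the environment. On $n$ independent records under $p$, the value of $g$ is within $\alpha$ of $g^\star$ with probability at least $1-\delta_0$.
- **(P3)** If every answer is within $W\alpha$ of its target, the program stops within $T$ queries, whose dimensions sum to at most $N$. Each query, including the last, then satisfies $\mathrm{gap}(p)\le\Gamma(n)$.

### 4.2 Samples, rounding and margins

We run $L$ copies of the program, each cut off at $T$ queries. *Step $(c,j)$* is query $j$ of copy $c$. The seed contains independent uniform variables:

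- an offset $\theta_{c,j}\in[0,1)$ for each step;
- a label in $[L]\times[T]$ and a number $u_k\in[0,1]$ for each episode $k$;
- a coin for each episode, used to draw from a randomized policy.

Fix a world $Z$ and a copy $c$. Set $t_0=0$ and $m_1=\infty$. Step $j$ is *reached* if all earlier steps are completed, and its query $(p_j,n_j,g_j,\alpha_j)$ is then determined. Episode $k$ is *assigned* to this step if

$$\text{its label is }(c,j),\qquad u_k\le Cn_j/k,\qquad k>t_{j-1}. \tag{1}$$

The step is *completed* if at least $n_j$ assigned episodes are nonblank. The first $n_j$ of these form its sample, and $t_j$ is the last episode in the sample. Let $G_j$ be the value of $g_j$ on the records that these users give under $p_j$.

The answer to step $j$ is $G_j$ rounded down, coordinatewise, to the grid $W\alpha_j(\theta_{c,j}+\mathbb Z)$. Its *margin* is the least distance from a coordinate of $G_j$ to the grid, divided by $\alpha_j$. Let $m_{j+1}$ be the minimum of $m_j$ and this margin. A reached step is **open** if

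$$m_j\ge8j. \tag{2}$$

The open steps of a copy form an initial segment, and step 1 is always open.

### 4.3 Deployed policy

If episode $k$ is assigned to an open step, it uses that step's policy. Otherwise it uses the policy of an open step of largest size among those with $t_{j-1}<k$, over all copies, with ties broken in a fixed order. This rule depends only on the seed and $z_1,\dots,z_{k-1}$.

The memory consists of the seed, the clock, and one *ledger* of records for each step. The following procedure attempts to compute the open steps from the ledgers.

**Algorithm 1: Trace$(c)$.** Start with $j=1$. While $j\le T$ and $m_j\ge8j$:

1. Report step $(c,j)$ as open, together with its query, $t_{j-1}$ and $m_j$.
2. If $m_j<8j+8$, stop without reading the ledger.
3. If the ledger has fewer than $n_j$ entries after episode $t_{j-1}$, stop.
4. Compute $t_j$, the answer and $m_{j+1}$ from the first $n_j$ such entries. Increase $j$.

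The learner applies the policy rule to the reported steps. When an episode is assigned to an open step, its record is added to that step's ledger, even if the step is already completed. All other records are discarded.

## 5 Exact Unlearning by Erasure

**Algorithm 2: Unlearn$(k,z')$.**

1. Erase the entry of episode $k$, if there is one.
2. If $z'\ne\bot$ and $k$ is assigned to a reported open step, play that step's policy with $z'$ and store the record.
3. Rerun Trace for the copy named in the label of $k$.

The ledgers contain only records of current users. However, the set of spare entries can reflect earlier worlds. The operation **Purge** removes this dependence. It keeps entry $k$ of ledger $(c,j)$ only if Trace reports that step with $m_j\ge8j+4$ and $k>t_{j-1}$.

## 6 Main Results

The four theorems are proved in Appendices A–D.

**Theorem 1 (Unlimited exact unlearning).** *Apply the construction to a $(T,N,\Gamma)$-accurate program.*

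1. *Under $b$-oblivious requests, with probability at least $1-\delta$ the run is exact and*
$$\mathrm{Regret}(K)\le3\sum_{k=1}^K\Gamma(k/C)+H\big(K_{\rm lean}+\log(4/\delta)\big).$$
2. *If there are at most $b$ requests, all replacements, the run is exact for every seed and every user sequence.*
3. *In either case, Purge may be called once, at any time, without affecting these conclusions. On the same event, the entire memory it leaves equals the purged memory of a fresh run on the current world.*

**Theorem 2 (Linear MDPs).** *Under Assumption 1 there is a polynomial-time learner with the guarantees of Theorem 1 and regret*

$$\widetilde O\Big(d^{10}H^8\sqrt{K/\kappa}+d^{12}H^{10}\,b/\kappa\Big)+HK_{\rm lean}.$$

*On the event of Theorem 1, every deletion takes $\widetilde O(d^4H^2)$ arithmetic operations. A replacement takes a further $O(d^2H|\mathcal A|)$.*

**Theorem 3 (Every finite model class).** *Under Assumption 2, suppose some algorithm has expected regret at most $R$ over $K$ episodes on every model in $\mathcal M$, where $R\ge\sqrt K$. Then there is a learner with the guarantees of Theorem 1 and regret at most*

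$$\mathrm{polylog}(|\mathcal M|K/\delta)\cdot bR/\kappa+K_{\rm lean}.$$

The lower bounds use two-armed bandits in which arm 1 pays $\mathrm{Bernoulli}(1/2)$ and arm 2 pays $\mathrm{Bernoulli}(q)$. A user is a pair of independent bits. These are linear MDPs with $H=2$ and $d=4$, in which the chosen bit decides whether a rewarding state is reached.

**Theorem 4 (Limits).** *Let $1\le b\le K$. Consider any learner with a log-only unlearner. Suppose its expected regret on every such bandit is at most $R$, both with no blanks and when each user is independently blank with probability $b/(8K)$.*

1. *Suppose that, for every bandit and every randomized rule that deletes at most $b$ users as a function of the user sequence, the unlearned policy sequence is within TV distance $1/8$ of a fresh run's. Then $R\ge\min\{b,(bK)^{1/3}\}/256$.*
2. *Let $b=K$. If the unlearned policies have exactly the fresh law for every user sequence and every deletion set, then $R\ge K^{2/3}/256$.*
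3. *Let $b=K$. Let $e(Z,k)$ be the TV distance between the policies and memory obtained by deleting $k$ from a fresh run on $Z$, and those of a fresh run with $k$ also blank. If $\mathbb E\,e(Z,k)\le1/(4K)$ for every bandit, every fixed set of blanks and every nonblank $k$, then $R\ge K^{2/3}/256$.*

**Remark 1.** Fix $d,H$ and $\kappa\le1/2$. Theorem 2 with $b=\lceil\sqrt K\rceil$ and Theorem 4(1) determine the deletion capacity of log-only unlearning at regret $\widetilde O(\sqrt K)$. It is $\Theta(K)$ for data-independent requests and $\widetilde\Theta(\sqrt K)$ for data-dependent ones.

**Comparison with prior work.** Anonymous (2026) obtains regret $\widetilde O(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho)$ at expected cost $O(\log K+\rho K)$ per request, for fixed $d,H,|\mathcal A|$. That result gives regret $\widetilde O(\sqrt K)$ only with a nearly linear cost bound. The tabular bound of Nguyen-Tang & Arora (2026) has an additive $1/\rho$ term, so it gives this regret at cost about $\sqrt K$. Theorem 2 gives it at polylogarithmic cost and with no replay.

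In exchange, our powers of $d$ and $H$ are much larger, and our initial states are i.i.d. We also match the full memory only at a purge. By Theorem 4(3), matching it after every deletion is impossible at this regret without replay.

## 7 Conclusion and Discussion

An RL system can be designed to survive the departure of most of its users and to forget them exactly from its log alone. For finite model classes this preserves every minimax rate of order at least $\sqrt K$, up to polylogarithmic factors. For linear MDPs it is computationally efficient. We do not know whether the rate $dH^{3/2}\sqrt K$ is attainable under linearly many deletions, and we make no efficiency claim for the learner of Theorem 3.

## A Proof of Theorem 1

### A.1 The log contains what the counterfactual run reads

Say that $Z'$ *precedes* $Z$ if both occur in the run and $Z'$ occurs no later. Every blank of $Z'$ is then a blank of $Z$.

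Call two worlds *close* if $\|G_j(Z)-G_j(Z')\|_\infty\le4\alpha_j$ for every step that is open and completed in both, with the same earlier answers in both.

**Lemma 1.** *Let $Z'$ precede $Z$ and be close to it. If step $j$ of a copy is open in $Z$, then it is reached in $Z'$ with the same earlier answers, and*

$$t_{j-1}(Z')\le t_{j-1}(Z),\qquad m_j(Z')\ge m_j(Z)-4.$$

*Proof.* We prove the conclusion for steps $i=1,\dots,j$ in turn. It is trivial for $i=1$. Suppose it holds for some $i<j$.

Since $m_i(Z)\ge8j\ge8i+8$, step $i$ is open in both worlds, with the same query. Each member of its sample in $Z$ is assigned and nonblank in $Z'$. So the step is completed in $Z'$, and $t_i(Z')\le t_i(Z)$.

The two statistics differ by at most $4\alpha_i$, while the margin in $Z$ is at least $8j>4$. Hence the answers agree, and the margin drops by at most 4. ∎

**Lemma 2.** *If all worlds of a run are pairwise close, then the run is exact and part 3 of Theorem 1 holds.*

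*Proof.* We induct over episodes, requests and the purge. The claim is that at time $t$, in world $Z$, Trace correctly reports precisely the open steps with $t_{j-1}\le t$.

Take such a step with $m_j(Z)\ge8j+8$. Before the purge, we need only assume $m_j(Z)\ge8j+4$. We first show:

> $(*)$ Its ledger entries after $t_{j-1}(Z)$ are exactly the records, under $p_j$, of the nonblank episodes $k\le t$ assigned to it in $Z$.

Each entry was written using a preceding world. By Lemma 1 the query was the same there. Entries are erased when their user is edited. So each entry after $t_{j-1}(Z)$ has the stated form.

Conversely, let $k\le t$ be assigned and nonblank in $Z$. Let $Z'$ be the world used when its current user arrived, either originally or as a replacement. Lemma 1 gives $m_j(Z')\ge8j$ and $t_{j-1}(Z')<k$. By induction, the record was collected under $p_j$ and stored. If a purge followed in a world $Z''$, then Lemma 1 gives $m_j(Z'')\ge8j+4$ and $t_{j-1}(Z'')<k$. So the record was kept. This proves $(*)$.

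Trace reads a ledger only when $m_j\ge8j+8$, so by $(*)$ each successive computation is correct. When $m_j<8j+8$, no later step of the copy is open, so stopping is also correct. This completes the induction.

A fresh run has a single world, which is close to itself. Both runs therefore implement the rule of Section 4.3 on $Z$, which proves exactness. Applying $(*)$ just before the purge shows that the retained entries are the same in both. ∎

Suppose there are at most $b$ requests, all replacements. Steps with the same earlier answers then have the same sample episodes in all worlds, and at most $b$ records differ. By (P1) the worlds are close. This proves part 2.

### A.2 Closeness under unlimited deletions

The *reference path* of a copy is obtained by answering every query with its rounded target. It depends only on the environment and that copy's offsets, and (P3) applies to it.

Let $D_0\subseteq\dots\subseteq D_K$ be the initial segments of the scheduled order. Every world arises from the original users by blanking some $D_i$ and editing at most $b$ other users.

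**Event $E_1$.** For each reference step, each $i$, and each $t\in\{0,\dots,K-1\}$, consider the episodes after $t$ and outside $D_i$ that satisfy the first two conditions of (1). If there are at least $n_j$, require the statistic of the first $n_j$ original users to be within $\alpha_j$ of its target.

Conditional on the offsets, the labels and the $u_k$, these index sets are fixed. By (P2), the event fails with probability at most $LT(K+1)K\delta_0\le\delta/4$.

Assume $E_1$. Consider a completed step, in any world, whose earlier answers are the reference answers. Compare its sample with the one above for $t=t_{j-1}$. Every unedited member of the latter belongs to the former, so they share at least $n_j-b$ records. By (P1),

$$\|G_j-g_j^\star\|_\infty\le2\alpha_j. \tag{3}$$

If the next step is open, the margin exceeds 2, so the answer is again the reference answer. By induction, **every open step in every world lies on the reference path**. Now (3) shows that all worlds are close, and Lemma 2 gives exactness and part 3.

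### A.3 Regret

**Event $E_2$.** Some copy has all reference margins at least $10T$.

Given the earlier offsets, a coordinate of a target is within $10T\alpha_j$ of the grid with probability $20T/W=1/(2N)$. A path has at most $N$ coordinates, so a copy fails with probability at most $1/2$. The copies are independent, so $E_2$ fails with probability at most $2^{-L}\le\delta/4$.

On $E_1\cap E_2$, inequality (3) shows that this copy has margins at least $8T$ in every world. All its reached steps are therefore open.

**Event $E_3$.** For each $i,k$ with $|[k-1]\setminus D_i|\ge\kappa k$, split this set into $T$ consecutive groups of nearly equal size. For each reference step $(c,j)$ with $n_j\le k/C$, require group $j$ to contain at least $2n_j$ episodes $k'$ with label $(c,j)$ and $u_{k'}\le Cn_j/k$.

Here $k\ge C$, so each group has at least $\kappa k/(2T)$ members. Given the offsets, the count is binomial with mean at least

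$$\frac{\kappa k}{2T}\cdot\frac{Cn_j}{kLT}=8n_j\log(1/\delta_0).$$

It falls below half its mean with probability at most $\delta_0$. Thus $E_3$ fails with probability at most $\delta/4$.

Assume all three events, and let episode $k$ not be lean. In the world current at $k$, at least $2n_j-b\ge n_j$ of the counted episodes are nonblank. By induction, the copy from $E_2$ completes step $j$ by the end of group $j$, as long as $n_1,\dots,n_j\le k/C$. Its last query has size greater than $K$, so it opens a step of size greater than $k/C$ before episode $k$. If $k$ is not assigned to an open step, its gap is therefore at most $\Gamma(k/C)$.

For assigned episodes, consider the reference query $(p,n,g,\alpha)$ named by the label of $k$. Put $X_k=\mathbf 1\{u_k\le Cn/k\}\,\mathrm{gap}(p)$, with $X_k=0$ if there is no such query. This bounds the gap of episode $k$ whenever it is assigned to an open step, and it does not depend on the requests. Given the offsets, the $X_k\in[0,H]$ are independent, and

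$$\mathbb EX_k\le\sup_n\min\{1,Cn/k\}\,\Gamma(n)\le\Gamma(k/C).$$

Since $\mathbb Ee^{X_k/H}\le e^{2\mathbb EX_k/H}$, Markov's inequality gives $\sum_kX_k\le2\sum_k\Gamma(k/C)+H\log(4/\delta)$ with probability at least $1-\delta/4$. Charging $H$ for each lean episode completes the proof. ∎

## B Proof of Theorem 2

### B.1 The program

Write $\phi_h=\phi(s_h,a_h)$. Set $\lambda=\lceil\log_2(4dK)\rceil$, $T=20d^2H^2\lambda^2$, $N=dT$, and

$$\alpha(n)=\sqrt{\frac{2\log(2d^2H/\delta_0)}n}+\frac{2b}n,\qquad\tau(n)=W\alpha(n),\qquad\beta=5Hd^{3/2}\sqrt\lambda.$$

Each statistic will be an average of vectors with at most $d^2H$ coordinates, all in $[-1,1]$. With accuracy $\alpha(n)$, (P1) is immediate and (P2) is Hoeffding's inequality.

Let $n_0$ be the least positive integer with $\tau(n_0)\le1$. Then $n_0\ge2b$. Since $\tau(n/2)\le2\tau(n)$, we also have $\tau(n_0)>1/2$.

The program keeps an initially empty list of *anchors* for each stage $h$. Anchor $i$ consists of a policy $\pi_i$, a size $n_i$, a function $\psi_i:\mathbb R^d\to\{\pm1\}$, and an estimate $\hat x_i$ of $x_i=\mathbb E_{\pi_i}[\psi_i(\phi_h)\phi_h]$. With $\tau_i=\tau(n_i)$, put

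$$\Lambda_h=I+\sum_i\hat x_i\hat x_i^\top/\tau_i^2.$$

Each phase has two parts.

**Plan.** Set $V_{H+1}=0$, and process $h=H,\dots,1$. For each stage-$h$ anchor, query the average of $\psi_i(\phi_h)V_{h+1}(s_{h+1})/H$ with policy $\pi_i$ and size $n_i$. From the answers $y_i$, form

$$\hat w_h=\Lambda_h^{-1}\sum_iHy_i\hat x_i/\tau_i^2.$$

Let $Q_h$ be $r_h+\langle\phi,\hat w_h\rangle+\beta\|\phi\|_{\Lambda_h^{-1}}$ clipped to $[0,H]$, and let $V_h=\max_aQ_h$. Let $\pi$ be the greedy policy.

**Probe.** Factor $\Lambda_h^{-1}=U_h^\top U_h$. For $l\in[d]$, let $\psi_{h,l}(\phi)$ be the sign of $(U_h\phi)_l$, with $\mathrm{sign}(0)=1$. For $n=n_0,2n_0,\dots$, issue one query with policy $\pi$ for all the vectors

$$x_{h,l}=\mathbb E_\pi[\psi_{h,l}(\phi_h)\phi_h].$$

If some answer has $\|\hat x_{h,l}\|_{\Lambda_h^{-1}}\ge\tau(n)$, take the first such pair $(h,l)$. Add $(\pi,n,\psi_{h,l},\hat x_{h,l})$ as an anchor at stage $h$, and begin a new phase.

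### B.2 Verification of (P3)

Assume every answer of size $n$ is within $\tau(n)$ of its target.

**Number of queries.** Each new anchor at least doubles $\det\Lambda_h$. Since $n_i\le K$, we have $\|\hat x_i/\tau_i\|_2^2\le(K+\sqrt d)^2\le4^\lambda/4$. If a stage had $4d\lambda$ anchors, the trace bound on the determinant would give $16^{d\lambda}\le(1+\lambda4^\lambda)^d$, which is false.

There are thus at most $4dH\lambda$ phases. Each has at most $4dH\lambda$ scalar planning queries and at most $\lambda$ probes of dimension $d^2H$. This gives the stated $T$ and $N$.

**Confidence.** Let $w_h=\int V_{h+1}\,d\mu_h$, so $\|w_h\|_2\le H\sqrt d$. The target of $y_i$ is $\langle x_i,w_h\rangle/H$, and $\|\hat x_i-x_i\|_2\le\sqrt d\,\tau_i$. Hence the residual $e_i=(Hy_i-\langle\hat x_i,w_h\rangle)/\tau_i$ satisfies $|e_i|\le2dH$.

Let $X$ have rows $\hat x_i^\top/\tau_i$. Then $\Lambda_h(\hat w_h-w_h)=X^\top e-w_h$ and $X\Lambda_h^{-1}X^\top\preceq I$. Therefore

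$$\|\hat w_h-w_h\|_{\Lambda_h}\le\|e\|_2+\|w_h\|_2\le2dH\sqrt{4d\lambda}+H\sqrt d\le\beta.$$

It follows that

$$\min\{H,\,r_h+P_hV_{h+1}\}\le Q_h\le r_h+P_hV_{h+1}+2\beta\|\phi\|_{\Lambda_h^{-1}}.$$

The left inequality gives $V_h\ge V_h^\star$ by backward induction. Summing the right inequality along $\pi$ gives

$$\mathrm{gap}(\pi)\le2\beta\sum_h\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}. \tag{4}$$

**Gap of a query.** By the choice of signs,

$$\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}\le\sum_l\mathbb E_\pi|(U_h\phi_h)_l|=\sum_l(U_hx_{h,l})_l\le\sum_l\|x_{h,l}\|_{\Lambda_h^{-1}}.$$

A probe of size $n>n_0$ follows one of size $n/2$ that added no anchor. Each term on the right is then at most $(1+\sqrt d)\tau(n/2)\le4\sqrt d\,\tau(n)$. By (4),

$$\mathrm{gap}(\pi)\le\Gamma(n):=40d^3H^2\sqrt\lambda\,\tau(n).$$

This also holds for $n=n_0$, because $\Gamma(n_0)\ge H$. Every planning query reuses the policy and size of an earlier probe. This proves (P3).

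### B.3 Regret and cost

We have $W=\widetilde O(d^5H^4)$, $C=\widetilde O(d^4H^4/\kappa)$, and

$$\sum_k\Gamma(k/C)=\widetilde O\big(d^3H^2W(\sqrt{CK}+bC)\big).$$

Theorem 1 now gives the regret bound.

Store each ledger in a fixed binary tree over $[K]$, with subtree counts and sums of the per-record vectors. By Lemma 1, all entries of a ledger belong to the same query. Editing an entry, or summing the first $n_j$ entries after a given episode, takes $O(\log K)$ vector operations.

A request reruns one copy. This costs $\widetilde O(N)$ for the sums and $\widetilde O(d^3H)$ for each of $\widetilde O(dH)$ phases. Playing one replacement episode and evaluating its statistic costs $O(d^2H|\mathcal A|)$. ∎

## C Proof of Theorem 3

Let $J_M(p)$ be the expected return of $p$ in model $M$, and let $J_M^\star=\max_\pi J_M(\pi)$. Write $\mathsf h_\pi^2(M,M')=\int(\sqrt{dM(\pi)}-\sqrt{dM'(\pi)})^2$ and $\mathsf h_p^2=\mathbb E_{\pi\sim p}\mathsf h_\pi^2$. Thus $\mathsf h_p$ is the Hellinger distance between the laws of one record. Its square is convex in each argument, and $|J_M(p)-J_{M'}(p)|\le\mathsf h_p(M,M')$.

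### C.1 An experiment extracted from the minimax algorithm

**Lemma 3.** *Let $\mathcal V\subseteq\mathcal M$ be nonempty, with $J_M^\star\ge v$ for all $M\in\mathcal V$, and let $\bar n\in[K]$. There are a randomized policy $p$ and a number $\ell\in[1,\bar n]$ with the following property. Whenever more than half of $\mathcal V$ lies within $\mathsf h_p$-distance $\varrho$ of a model $M^\star$,*

1. *$J_{M^\star}(p)\ge v-10R/\ell-3\varrho$;*
2. *if $\ell\varrho^2\le2^{-12}$, then $\ell\ge\bar n/2$.*

*Proof.* For a distribution $\eta$ on $\mathcal V$, let $M_\eta(\pi)=\sum_M\eta_MM(\pi)$ and $f_\eta(\pi)=\max\{0,v-J_{M_\eta}(\pi)\}$. Let $\mathcal N(\eta)$ be the set of vectors $\nu\in\mathbb R_{\ge0}^\Pi$ with total mass $|\nu|\in[1,\bar n]$ such that

$$\sum_\pi\nu_\pi f_\eta(\pi)\le10R,\qquad\frac{|\nu|}{\bar n}+64\sum_\pi\nu_\pi\mathsf h_\pi^2(M,M_\eta)\ge\frac34\quad\text{for all }M\in\mathcal V. \tag{5}$$

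*The set $\mathcal N(\eta)$ is nonempty.* Run the given algorithm against $M_\eta$. Stop at the first episode $\sigma$ with $\sum_{t\le\sigma}f_\eta(\pi_t)>9R$, or at $\sigma=\bar n$ if there is none. Let $\nu_\pi$ be the expected number of plays of $\pi$. The mass constraint and the first inequality in (5) hold.

Fix $M\in\mathcal V$, and let $S_t=\sum_{s\le t}\mathsf h_{\pi_s}^2(M,M_\eta)$. On the event $F=\{\sigma<\bar n,\ S_\sigma\le1/64\}$, Cauchy–Schwarz shows that the regret measured in $M$ exceeds $9R-\sqrt{\bar n/64}\ge8R$. By Markov's inequality, $\Pr_M(F)\le1/8$.

Consider a hybrid environment that responds as $M$ while $S_t\le1/64$, and as $M_\eta$ afterward. It gives $F$ the same probability as $M$ does. Along every history, its conditional squared Hellinger distances from $M_\eta$ sum to at most $1/64$. Backward induction shows that the two transcript laws have Hellinger affinity at least $1-1/128$. Their TV distance is therefore at most $1/8$.

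Hence $\Pr_{M_\eta}(F)\le1/4$, and

$$|\nu|/\bar n\ge\Pr\nolimits_{M_\eta}(\sigma=\bar n)\ge3/4-64\,\mathbb E_{M_\eta}S_\sigma.$$

This is the second inequality in (5).

*Fixed point.* Given $\nu$, put $p=\nu/|\nu|$. Define the *radius* of $M\in\mathcal V$ as the least $\mathsf h_p$-radius of a closed ball around $M$ that contains more than half of $\mathcal V$. It is continuous in $\nu$. Let $\mathcal C(\nu)$ be the set of distributions supported on models of least radius.

The correspondence $(\nu,\eta)\mapsto\mathcal N(\eta)\times\mathcal C(\nu)$ acts on a compact convex set. It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\nu,\eta)$. Take $p=\nu/|\nu|$ and $\ell=|\nu|$.

Let $\mathcal V'$ be a majority of $\mathcal V$ within $\varrho$ of $M^\star$. Its members have radius at most $2\varrho$, so every model in the support of $\eta$ does too. Any two majorities intersect, so each such model is within $3\varrho$ of $M^\star$. Convexity gives $\mathsf h_p(M_\eta,M^\star)\le3\varrho$. The first inequality in (5) now gives claim 1.

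Any $M\in\mathcal V'$ is within $4\varrho$ of $M_\eta$. The second inequality in (5) gives $\ell/\bar n\ge3/4-2^{10}\ell\varrho^2$, which proves claim 2. ∎

### C.2 Locating the true model

Let $\lambda=\lceil\log_2(2|\mathcal M|K)\rceil$, $T=4\lambda^4$ and $N=2T$. Write $f_M(o\mid\pi)$ for response densities with respect to a common measure. Let $\mathcal T$ be the family of sets of records

$$A_{M,M',i}=\Big\{(\pi,o):\sqrt{f_{M'}(o\mid\pi)}\le(1-2^{-i})\sqrt{f_M(o\mid\pi)}\Big\},\qquad M,M'\in\mathcal M,\ i\in[\lambda].$$

With $P_M$ the law of a record under $p$, define the pseudometric

$$\mathsf d_p(M,M')=\max_{A\in\mathcal T}\Big|\sqrt{P_M(A)}-\sqrt{P_{M'}(A)}\Big|.$$

It controls the Hellinger distance:

$$\mathsf h_p^2\le2/K+8\lambda\,\mathsf d_p^2. \tag{6}$$

To see this, put $Y=\max\{0,1-\sqrt{f_{M'}/f_M}\}$. The region where $f_M>f_{M'}$ contributes $\mathbb E_{P_M}Y^2$ to $\mathsf h_p^2$. The test $A_{M,M',i}$ gives $4^{-i}P_M(Y\ge2^{-i})\le\mathsf d_p^2$. Summing over dyadic ranges yields $\mathbb E_{P_M}Y^2\le4^{-\lambda}+4\lambda\mathsf d_p^2$. Exchanging $M$ and $M'$ and adding proves (6).

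For a nonempty $\mathcal U\subseteq\mathcal M$ and the empirical distribution $\hat P$ of $n$ records, define

$$g_{\mathcal U}=\min_{M\in\mathcal U}\max_{A\in\mathcal T}\Big|\sqrt{\hat P(A)+b/n}-\sqrt{P_M(A)}\Big|,\qquad\alpha(n)=\frac{\sqrt{\log(2|\mathcal T|/\delta_0)}+\sqrt b}{\sqrt n}.$$

Its target is $\min_{M\in\mathcal U}\mathsf d_p(M,M^\star)$. One record changes $g_{\mathcal U}$ by at most $1/(2\sqrt{bn})$, which gives (P1).

Chernoff's bound and $\mathrm{KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$ show that $\sqrt{\hat P(A)}$ deviates from $\sqrt{P_{M^\star}(A)}$ by more than $t$ with probability at most $2e^{-nt^2}$. The shift by $b/n$ adds at most $\sqrt{b/n}$. A union bound over $\mathcal T$ gives (P2) for all $\mathcal U$ at once.

The routine **Locate**$(p,n)$ starts with $\mathcal U=\mathcal M$. It splits $\mathcal U$ into two nearly equal parts, queries their two statistics, and keeps the part with the smaller answer. It repeats until one model $\hat M$ remains.

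With accurate answers, the target starts at zero and increases by at most $2W\alpha(n)$ per split. Therefore

$$\mathsf d_p(\hat M,M^\star)\le\varepsilon(n):=2\lambda W\alpha(n).$$

Put $B=2+32\lambda n\varepsilon(n)^2$, which does not depend on $n$. If $n\le K$, then (6) shows that

$$\mathsf d_p(M,\hat M)\le\varepsilon(n)\quad\Longrightarrow\quad\mathsf h_p(M,M^\star)\le\sqrt{B/n}. \tag{7}$$

### C.3 The program

The program narrows an interval $[v_0,v_0+w]$ that contains the optimal value. Start with $v_0=0$, $w=1$ and any policy $\hat p$. While $w\ge200R/K$, do the following.

1. Set $v=v_0+w/2$, $\bar n=\lceil100R/w\rceil\le K$ and $\mathcal V=\{M:J_M^\star\ge v\}$.
2. If $\mathcal V$ is empty, go to line 4. Otherwise take $(p,\ell)$ from Lemma 3.
3. For $n=b,2b,\dots$, run Locate$(p,n)$ and put $\mathcal V'=\{M\in\mathcal V:\mathsf d_p(M,\hat M)\le\varepsilon(n)\}$.
   - If $|\mathcal V'|\le|\mathcal V|/2$, replace $\mathcal V$ by $\mathcal V'$ and return to line 2.
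   - Otherwise, if $n\ge2^{12}B\ell$, set $\hat p=p$, increase $v_0$ by $w/4$, and go to line 4.
4. Replace $w$ by $3w/4$.

Finally, issue a constant query with policy $\hat p$ and size $K+1$. As always, the program stops earlier if any size exceeds $K$.

There are at most $3\lambda$ intervals and $\lambda$ uses of Lemma 3 per interval. Each use has at most $\lambda$ sizes not exceeding $K$, with at most $\lambda$ queries per size. This gives the stated $T$ and $N$.

**Invariant.** With accurate answers, $J_{M^\star}(\hat p)\ge v_0$ and $J_{M^\star}^\star\le v_0+w$ at the start of each iteration and at the end.

Line 3 never removes $M^\star$. So if $\mathcal V$ becomes empty, then $J_{M^\star}^\star<v$, and the invariant is preserved.

If $\hat p$ is updated, apply Lemma 3 with $\varrho=\sqrt{B/n}$, using (7). It gives $\ell\ge\bar n/2$. Then $3\varrho\le3/(64\sqrt\ell)\le1/\sqrt{\bar n}\le R/\bar n$, so

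$$J_{M^\star}(p)\ge v-21R/\bar n\ge v-w/4.$$

The right side is the new $v_0$, and the upper endpoint is unchanged.

**Gap of a query.** A query of size $n>b$ in line 3 follows a round of size $n/2\le K$ in which neither exit applied. So $\ell>n/(2^{13}B)$, and Lemma 3 applies with $\varrho=\sqrt{2B/n}$. Also $w\le101R/\bar n\le101R/\ell$. Using $n\le2K\le2R^2$, we get

$$\mathrm{gap}(p)\le\frac w2+\frac{10R}\ell+3\varrho\le\frac{61R}\ell+\frac{6BR}n\le\Gamma(n):=\frac{2^{19}BR}n.$$

For $n=b$ the bound is trivial, since $B\ge b$. The final query has gap at most $w<200R/K\le\Gamma(K+1)$. This proves (P3).

Finally, $\sum_k\Gamma(k/C)\le2^{19}BRC(1+\log K)$. Both $B/b$ and $\kappa C$ are polylogarithmic in $|\mathcal M|K/\delta$, so Theorem 1 completes the proof. ∎

## D Proof of Theorem 4

**Part 1.** Let $\gamma=b/(8K)$ and $\epsilon=\min\{\gamma/4,\sqrt{\gamma/(512R)}\}$. Draw users from the bandit with $q=1/2\pm\epsilon$. Mark each user independently with probability $\gamma$, and set the arm-2 bit of each marked user to zero. Let $D$ be the marked set.

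The modified users are i.i.d. from a bandit whose second arm has mean $(1-\gamma)q\le1/2-\gamma/4$. A run on them therefore pulls arm 2 at most $4R/\gamma$ times in expectation.

Compare the joint laws of $D$ and this run under the two signs. Only pulls of arm 2 contribute to their KL divergence, and each contributes at most $16\epsilon^2$. The divergence is at most $64R\epsilon^2/\gamma\le1/8$. By Pinsker's inequality, their TV distance is at most $1/4$.

Now delete $D$ if $|D|\le b$, and otherwise delete nobody. The unlearner is log-only, so its two output laws are also within $1/4$.

Let $P_\pm$ be the law of the fresh policy sequence with $D$ blank. This is a run on the bandit $q=1/2\pm\epsilon$ with independent blanks, so its expected regret is at most $R$. Markov's inequality gives $\Pr(|D|>b)\le1/8$. By the hypothesis, each output law is then within $1/4$ of the corresponding $P_\pm$. Hence $\mathrm{TV}(P_+,P_-)\le3/4$.

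The gaps of any policy in the two bandits sum to $\epsilon$. Therefore

$$2R\ge\epsilon K\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\epsilon K/4.$$

The two possible values of $\epsilon$ give $R\ge b/256$ and $R\ge(bK)^{1/3}/64$, respectively.

**Part 2.** Exactness for every user sequence and every deletion set implies the hypothesis of part 1 with $b=K$.

**Part 3.** Use the construction above with $\gamma=1/8$. Give the marked users independent uniform times in $[0,1]$, and delete them in that order.

Condition on the users, the marks and the times. By the triangle inequality and data processing, the final TV error is at most $\sum_{k\in D}e(Z^{(k)},k)$, where $Z^{(k)}$ is the world just before $k$ is deleted.

To bound the expectation of this sum, condition only on $k$ being marked with time $s$. Each other user is independently blank with probability $\gamma s$. The nonblank ones are i.i.d. from the bandit with

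$$q_s=\frac{(1-\gamma)q}{1-\gamma s}\le\frac34.$$

User $k$ is a user from this same bandit, conditioned on having arm-2 bit zero. That event has probability at least $1/4$. By the hypothesis, the conditional mean of $e(Z^{(k)},k)$ is at most $1/K$.

The total expected error is thus at most $\gamma K\cdot(1/K)=1/8$. The unlearner therefore handles the data-dependent deletion set of part 1 to within TV distance $1/8$. The argument of part 1 gives $R\ge K^{2/3}/256$. ∎
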